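\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amsfonts}

\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{The trainable advantage of discontinuous weight selection:\\ sharp bounds in depth, time and precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ReLU networks of fixed width and depth $N$ in which all weights are trained by gradient descent on the square loss, from a random initialization designed without knowledge of the target. We prove that the best uniform error on $r$-smooth functions of $d$ variables attainable in $T$ steps with $b$ bits of precision has the exact order $(N\min\{N,T,b\})^{-r/d}$, for $T,b\ge C\ln N$. The construction tolerates noise and extends to arbitrarily small step sizes. In particular, gradient flow attains the error $N^{-2r/d}$, which no choice of weights can improve.

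\medskip
\noindent
{\bf Keywords:} Continuous nonlinear widths; Deep ReLU networks; Gradient descent; Gradient flow
\end{abstract}

\section{Introduction}

As long as the parameters of a model depend continuously on the target, its accuracy on a smoothness class is limited by the number of parameters. Write $r=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$. Let $F$ be the set of functions on $[0,1]^d$ whose partial derivatives of order at most $k$ are bounded by 1, and whose derivatives of order $k$ are $\alpha$-H\"older with constant 1. We equip $F$ with the uniform norm. The Borsuk--Ulam argument of DeVore, Howard and Micchelli \cite{dhm} gives the following baseline.

\begin{theor}\label{th:dhm}
For any continuous $\psi:F\to\mathbb R^\nu$ and any $\eta:\mathbb R^\nu\to L^\infty([0,1]^d)$, we have $\sup_{f\in F}\|f-\eta(\psi(f))\|_\infty\ge c\,\nu^{-r/d}$, where $c>0$ depends only on $r$ and $d$.
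\end{theor}

We work with the \emph{standard} architecture of \cite{y17q}. It has $d$ inputs, $N$ fully connected hidden layers of $M$ units with the activation $\sigma(z)=\max(0,z)$, and an affine output. Let $w\in\mathbb R^\nu$ collect all weights, including the biases, and let $\eta_w$ be the function computed by the network. Throughout, $M$ is fixed and sufficiently large in terms of $r$ and $d$, so that $\nu\asymp N$. The letters $c,C$ denote positive constants that depend only on $r,d,M$.

By Theorem \ref{th:dhm}, continuous weight selection cannot give an error below $cN^{-r/d}$. For $r=d=1$, Yarotsky \cite{y17q} showed that discontinuous selection gives $C/(N\ln N)$. The best error under unrestricted selection is now known to have order $N^{-2r/d}$ \cite{y18,yz,siegel,nagler}. The effect of finite precision is studied in \cite{osb} for $r=d=1$.

In these works an explicit encoder writes a description of $f$ into the weights. The reason given in \cite{y17q} for dropping continuity, however, was that in practice the weights come from optimization. We determine how much of the advantage optimization can deliver, and at what cost.

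Consider the square loss and its gradient,
$$L_f(w)=\frac12\int_{[0,1]^d}(\eta_w-f)^2dx,\qquad \nabla L_f(w)=\int_{[0,1]^d}(\eta_w-f)\nabla_w\eta_w\,dx,$$
where $\nabla_w\eta_w$ is computed by the chain rule with $\sigma'(0)=0$. Let $[\cdot]_b$ round each coordinate to a nearest point of the grid $2^{-b}\mathbb Z\cap[-2^b,2^b]$. Gradient descent with precision $b$ is the iteration
\begin{equation}\label{eq:gd}
w_{t+1}=[w_t-\lambda\nabla L_f(w_t)]_b .
\end{equation}
A \emph{training procedure} consists of a step size $\lambda>0$, a number of steps $t\le T$, and a probability distribution of $w_0$ on the grid, all independent of $f$. Let $d_{\rm train}(N,T,b)$ be the infimum of those $\epsilon$ for which some procedure satisfies
$$\mathbb P\big(\|f-\eta_{w_t}\|_\infty\le\epsilon\big)\ge\tfrac12\quad\text{for every } f\in F.$$
Our main result gives the order of this quantity in all three resources.

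\begin{theor}\label{th:main}
For $N\ge C$ and $T,b\ge C\ln N$,
$$c\,\big(N\min\{N,T,b\}\big)^{-r/d}\le d_{\rm train}(N,T,b)\le C\,\big(N\min\{N,T,b\}\big)^{-r/d}.$$
The lower bound holds for all $N,T,b\ge1$. It applies to every randomized method that sees $f$ only through $T$ gradients of $L_f$ and returns weights on the grid.
\end{theor}

Thus training multiplies the effective number of parameters by the number of steps, until either precision or depth runs out. For $T\asymp b\asymp\ln N$ it yields exactly the logarithmic advantage of \cite{y17q}. For the full advantage, order $N$ steps and order $N$ bits are both necessary and sufficient. Momentum and adaptive step sizes cannot change these orders.

The upper bound does not rely on rounding. At the cost of a logarithmic factor in time, it does not rely on a particular step size either. To state this, let $\mathcal G_f(w,\zeta)$ be the closed convex hull of $\{\nabla L_f(w'):\|w'-w\|_\infty\le\zeta\}$. Call a finite or infinite sequence a \emph{$\zeta$-descent with step $\lambda$ from $w^*$} if
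$$\|w_0-w^*\|_\infty\le\zeta,\qquad w_{t+1}=w_t-\lambda(g_t+e_t),\quad g_t\in\mathcal G_f(w_t,\zeta),\quad\|e_t\|_\infty\le\zeta .$$
The choices of $g_t$ and $e_t$ may be adversarial.

\begin{theor}\label{th:robust}
Let $N\ge C$, $\log_2N\le m\le N$ and $P\in\{1,\ln N\}$. There are numbers $\lambda,\zeta\in[2^{-Cm},1]$ and a random vector $w^*$ such that, for each $f\in F$, the following holds with probability at least $1-1/N$. Let $h=1$ if $P=1$, and let $h\in(0,1]$ be arbitrary if $P=\ln N$. Then every $\zeta$-descent with step $h\lambda$ from $w^*$ satisfies
$$\|f-\eta_{w_t}\|_\infty\le C\big(N\min\{th/P,\,m\}\big)^{-r/d}\quad\text{whenever}\quad C\ln N\le th/P\le2^m.$$
Moreover, $w_t$, $\eta_{w_t}$ and $\nabla_w\eta_{w_t}$ are uniformly bounded by $2^{Cm}$ for all $th/P\le2^m$.
\end{theor}

For $P=1$, a single run therefore has the optimal order of error at every time between $C\ln N$ and $m$.

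Since $\nabla L_f$ can be discontinuous, by a \emph{gradient flow} we mean any absolutely continuous curve such that $-\dot w(t)\in\bigcap_{\zeta>0}\mathcal G_f(w(t),\zeta)$ for almost all $t$.

\begin{corol}\label{cor:flow}
For $N\ge C$ there are a random vector $w^*$ and a time $t_*$ such that, for each $f\in F$, with probability at least $1-1/N$ every gradient flow from $w^*$ extends to $[0,t_*]$ and satisfies $\|f-\eta_{w(t_*)}\|_\infty\le CN^{-2r/d}$.
\end{corol}

\begin{corol}\label{cor:sgd}
Replace each gradient in \eqref{eq:gd} by its average over a fresh batch of independent uniform points, whose labels carry independent centered noise bounded by 1. For $N\ge C$ there is a procedure with $T,b=O(\ln N)$ and batch size $N^{O(1)}$ that has error at most $C(N\ln N)^{-r/d}$ with probability at least $1-2/N$, for each $f\in F$.
\end{corol}

The randomness in Theorem \ref{th:robust} is necessary. Indeed, fix $w^*$, put $e_t=0$, and let $g_t$ be the mean of $\nabla L_f$ over the cube of radius $\zeta$ around $w_t$. Then $w_t$ is continuous in $f$, so by Theorem \ref{th:dhm} the error is at least $cN^{-r/d}$ for some target.

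Our initialization is specially constructed, and it makes most of the weights move very slowly. The results describe what gradient training can achieve; they make no positive claim about customary initializations. The lower bound in terms of $T$ uses the square loss.

The closest earlier results on training are of two kinds. Abbe \emph{et al.} \cite{as,akmss} program gradient descent through its initialization, so that it simulates a given learning algorithm. These simulations spend at least one weight per query to the target, whereas we must fit up to $N^2$ answers into $O(N)$ weights. Yarotsky \cite{y24} constructs abstract smooth two-parameter models that learn high-dimensional targets by gradient flow with high probability. As in that work, one of our parameters acts as a clock, while the others move through nested intervals.

We also use bit extraction \cite{bmm} by iterated tent maps \cite{vys}, multiscale quantization of residuals \cite{siegel}, a variant of the shifted copies of \cite{lsyz}, and randomly shifted thresholds, as in \cite[Remark 5]{knu}. The layout of a long parallel computation along the depth is that of \cite{y17q}. Here it keeps the sensitivity to the weights at $2^{O(m)}$, even when $m$ is much smaller than the depth.

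We prove Theorem \ref{th:robust} in Section \ref{sec:robust}, and the other statements in Section \ref{sec:main}.

\section{Proof of Theorem \ref{th:robust}}\label{sec:robust}

The domain will be divided into about $N$ blocks, each with one memory weight. The network outputs its current approximation of $f$ minus a positive offset. The loss pushes the offset down, and this drives a clock weight forward. As the clock advances, a narrow window opens in each block. Inside the window the output is a sawtooth function of the memory weight, which slides along one side of a tooth until the output matches $f$. This writes one digit. The next window uses a finer sawtooth, so the earlier digits are preserved.

Steps 1 and 2 define the digits and their storage. Steps 3 and 4 construct the function just described, and Step 5 computes the gradient of its loss. Step 6 embeds the function in the standard architecture, and Step 7 follows the descent. We take $N$ large, and use throughout that $N\le2^m$.

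\paragraph{Step 1: Approximation with one digit per sample.}
Fix an even integer $p\ge r$. The \emph{nodes} of a cube are its points with relative coordinates in $\{\frac1{p+1},\ldots,\frac p{p+1}\}^d$. We interpolate at the nodes by polynomials of degree less than $p$ in each variable. Choose $C_0\ge1$ so that interpolation has norm at most $C_0$, and has error at most $C_02^{-rs}$ for $f\in F$ on cubes of side at most $2^{-s}$. This is possible by Taylor's theorem. Put
$$\epsilon_s=2C_02^{-rs},\qquad D_s=8\epsilon_{s-1},$$
and fix a power of two $B=2^\beta\ge16C_02^r$.

Let $K=2^{d\ell}$ be the largest number of this form not exceeding $c_0N$. The small constant $c_0$ is fixed in Step 6. Divide $[0,1]^d$ into $K$ dyadic \emph{blocks}, numbered lexicographically by $j$. Put
$$S=\ell+\big\lfloor d^{-1}\log_2\min(m,K)\big\rfloor,\qquad\text{so that}\quad 2^{dS}\asymp Nm.$$
For $1\le s\le S$, an \emph{$s$-cell} is a dyadic cube of side $2^{-\max(s,\ell)}$. Each block contains $n_s=p^d2^{d\max(s-\ell,0)}$ nodes of $s$-cells. Let $i_s=n_1+\dots+n_s$ and $i_0=0$. Then
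\begin{equation}\label{eq:is}
i_s\le C(\ell+2^{d(s-\ell)}),\qquad i_S\le C\min(m,K).
\end{equation}
Denote the nodes of the $s$-cells in block $j$ by $x_{j,i}$, $i_{s-1}<i\le i_s$. They are ordered lexicographically by cell, and then by position in the cell. Whenever $i$ and $s$ occur together, they are related in this way.

Let $\xi_1,\ldots,\xi_S$ be independent and uniform on $[\frac38,\frac58]$. They are the only source of randomness. Starting from $f_0=0$, define
\begin{equation}\label{eq:y}
y_{j,i}=\xi_s+\frac{(f-f_{s-1})(x_{j,i})}{D_s},\qquad z_{j,i}=\lfloor By_{j,i}\rfloor,\qquad f_s=f_{s-1}+\Delta_s,
\end{equation}
where, on each $s$-cell, $\Delta_s$ interpolates the values $D_s(z_{j,i}/B-\xi_s)$. We claim that
\begin{equation}\label{eq:fs}
\|f-f_s\|_\infty\le\epsilon_s,\qquad y_{j,i}\in[\tfrac14,\tfrac34].
\end{equation}
The first bound holds for $s=0$. If it holds for $s-1$, the bound on $y_{j,i}$ follows. Also, $f_s$ is the interpolant on $s$-cells of values within $D_s/B$ of those of $f$. Hence its error is at most $C_02^{-rs}+C_0D_s/B\le\epsilon_s$.

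Put $\rho=N^{-4}$. Given $\xi_1,\ldots,\xi_{s-1}$, the number $By_{j,i}$ is uniform modulo 1. There are at most $CN^2$ pairs $(j,i)$, so with probability at least $1-1/N$,
\begin{equation}\label{eq:good}
\dist(By_{j,i},\mathbb Z)\ge6\rho\quad\text{for all }j,i.
\end{equation}
We assume \eqref{eq:good} in all the estimates below. The network itself will depend on the $\xi_s$, but not on $f$.

\paragraph{Step 2: Storing the digits of a block in one number.}
Let $\phi(z)=2z-4\sigma(z-\frac12)$ be the tent map of $[0,1]$, and let $\phi^k$ denote its $k$-th iterate. Put $v_i=\phi^{\beta(i-1)}$, and define
$$U_{j,0}=[0,1],\qquad U_{j,i}=\{\theta\in U_{j,i-1}: z_{j,i}\le Bv_i(\theta)\le z_{j,i}+1\}.$$
By induction, $U_{j,i}$ is a dyadic interval of length $B^{-i}$, which $v_{i+1}$ maps affinely onto $[0,1]$. By \eqref{eq:fs},
\begin{equation}\label{eq:nest}
\dist(U_{j,i+1},\partial U_{j,i})\ge B^{-i}/8 .
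\end{equation}
Let $U^\circ_{j,i}$ consist of the points of $U_{j,i}$ at distance at least $\rho B^{-i}$ from its ends. Then
\begin{equation}\label{eq:read}
z_{j,i}+\rho\le Bv_i(\theta)\le z_{j,i}+1-\rho\qquad\text{for }\theta\in U^\circ_{j,i}.
\end{equation}
Let $\theta^*_{j,i}$ be the point of $U_{j,i-1}$ at which $v_i=y_{j,i}$. By \eqref{eq:good}, it lies in $U_{j,i}$, at distance at least $6\rho B^{-i}$ from the ends. Define the \emph{target interval}
$$J_{j,i}=[\theta^*_{j,i}-\rho B^{-i},\ \theta^*_{j,i}+\rho B^{-i}]\subset U_{j,i}.$$

\paragraph{Step 3: ReLU programs and their derivatives.}
A \emph{program} has an input $x$ and parameters $u,\theta_1,\ldots,\theta_K$. Each instruction either loads a parameter, or forms an affine function of stored values, possibly followed by $\sigma$. Each parameter is loaded once. For two values in a program, sum the absolute products of coefficients over all computational paths from one to the other. The largest such sum is the \emph{gain} of the program.

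We need derivatives that remain meaningful after small perturbations. Fix $0<\mu<\frac12$. A \emph{$\mu$-derivative}, written $\partial$, is any result of the chain rule in which each $\sigma$ with argument in $[-\mu,\mu]$ receives an arbitrary slope in $[0,1]$. All other occurrences of $\sigma$ receive their true slopes. A value is \emph{rigid}, at a given input and given parameters, if all its $\mu$-derivatives in the parameters vanish. Anything computed from $x$ and rigid values is rigid.

Fix a large constant $A\ge9\cdot2^r$ and put $Z=(A+10)\epsilon_0$. We use three small numbers
$$\rho_1=N^{-C},\qquad\Omega=N^{-C},\qquad\mu=2^{-Cm}.$$
They are chosen in this order, each with a sufficiently large constant in the exponent. In particular, $\rho_1\le\rho$ and $\mu<\rho B^{-i_S}$. The program is assembled from five kinds of components.

\begin{enumerate}
\item \emph{Piecewise linear functions.} A continuous piecewise linear function of $z$ is an affine function plus one term proportional to $\sigma(z-a)$ for each breakpoint $a$. Our breakpoints will be more than $2\mu$ apart. The $\mu$-derivative is then the true slope or, within $\mu$ of a breakpoint, lies between the two adjacent slopes. We write $\max(z,z')=z+\sigma(z'-z)$, and similarly for the minimum. Their $\mu$-derivatives are convex combinations of $\partial z$ and $\partial z'$.

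\item \emph{Gates.} Put
$$G(z,a)=\sigma(z-\sigma(z-a))=\max(0,\min(z,a)).$$
If $a<-\mu$, the gate is \emph{closed}: its value is zero and rigid, however $z$ and $a$ were computed. In all cases $\partial G=\chi\,\partial z+\chi'\,\partial a$ with $\chi,\chi'\in[0,1]$, where
\begin{equation}\label{eq:gate}
\chi=0\ \text{ if }z>a+\mu,\qquad\chi'=0\ \text{ if }z<a-\mu,\qquad\chi=1\ \text{ if }\mu<z<a-\mu.
\end{equation}

\item \emph{Staircases.} If $|z|\ge\rho_12^{-S}$, then $\sigma(2^Sz/\rho_1+\frac12)-\sigma(2^Sz/\rho_1-\frac12)$ equals the indicator of $z>0$ and is rigid. So $O(n)$ instructions compute a piecewise constant function with $n$ jumps. The result is exact and rigid at distance at least $\rho_12^{-S}$ from the jumps.

\item \emph{Selection.} Suppose that values $z_1,\ldots,z_n$ are produced one after another, that $a\in\{1,\ldots,n\}$ is rigid, and that $|z_a|\le Z-1$. Then
$$\sum_{k=1}^nG\big(z_k+Z,\ 3Z(1-2|a-k|)\big)-Z$$
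has the same value and $\mu$-derivatives as $z_a$. It takes $O(n)$ instructions.

\item \emph{Polynomials.} On $[0,1]$, the function $z-\sum_{k=1}^n4^{-k}\phi^k(z)$ is within $4^{-n}$ of $z^2$ \cite{y17e}. By polarization, a fixed polynomial on a bounded box can be computed with error $N^{-C}$ by $O(\ln N)$ instructions with bounded coefficients.
\end{enumerate}
Each component stores only a bounded number of values at a time.

\paragraph{Step 4: The function to be trained.}
We define a program $\Phi=R-H+W$, consisting of a readout $R$, an offset $H$ and a window term $W$.

\emph{The clock and the offset.} Call $[2i_{s-1},2i_s)$ \emph{stage $s$}, extending the first stage to $-\infty$ and the last to $+\infty$. The clock $\tau=\tau(u)$ is the increasing continuous piecewise linear function with $\tau(0)=0$ and
$$\frac{d\tau}{du}=\frac{\gamma\sqrt{n_s}}{\epsilon_s}\quad\text{when $\tau$ is in stage $s$},\qquad\gamma^2=\frac{c_1\Omega}{P}.$$
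The small constant $c_1$ is fixed in Step 7. The rest of the program depends on $u$ only through $\tau$. The offset $H(\tau)$ interpolates linearly between the values $H(2i_s)=A\epsilon_s$, $0\le s\le S$. It has no breakpoint at 0, and is constant after $2i_S$.

Put $\tau_i=i_{s-1}+i-1$. The interval $(\tau_i+\frac18,\tau_i+\frac78)$ is \emph{phase $i$}, and $[\tau_i+\frac14,\tau_i+\frac34]$ is its \emph{middle}. The $n_s$ phases of stage $s$ lie in the first half of $[2i_{s-1},2i_s]$.

\emph{Safe inputs.} Let $\gap(x)=\min_k\dist(2^Sx_k,\mathbb Z)=\frac12\min_k\phi^{S+1}(x_k)$. Call $x$ \emph{safe} if $\gap(x)\ge\rho_1$. The function
$$a_{\rm safe}(x)=-1+(3Z+1)(\gap(x)-\rho_1)/\rho_1$$
is less than $-1$ at unsafe points, and at least $3Z$ where $\gap(x)\ge2\rho_1$. For safe $x$, staircases give its block $j$, its $s$-cell within that block, and its relative coordinates in the cell. The indices $i$ of the nodes of the cell are affine functions of these staircases. At unsafe points the same instructions return unspecified values, which will be blocked by closed gates.

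\emph{The readout.} Select $\theta_j$. For each $s$ and each of the $p^d$ nodes $x_{j,i}$ of the $s$-cell of $x$, select $v_i(\theta_j)$ from $v_1(\theta_j),\ldots,v_{i_s}(\theta_j)$. Apply the staircase for the integer part to $Bv_i(\theta_j)$. Substitute the results for the digits $z_{j,i}$ in the interpolation formula for $\Delta_s(x)$, and evaluate this polynomial with error at most $\rho_1/S$. Call the outcome $\widetilde\Delta_s(x)$, and put
$$Y(x)=\sum_{s=1}^S\Big(G(\widetilde\Delta_s(x),a_s)-G(-\widetilde\Delta_s(x),a_s)\Big),\qquad a_s=\frac{8\epsilon_{s-1}}{n_s}(\tau-i_{s-1}-i_s).$$
The $s$-th summand vanishes for $a_s\le0$, and otherwise equals $\widetilde\Delta_s$ clipped to $[-a_s,a_s]$. It is thus switched on gradually after the phases of stage $s$.

To cover unsafe inputs, consider the points
$$x^{(q)}=(1-5d\rho_12^{-S})\,x+5q\rho_12^{-S}(1,\ldots,1)\in[0,1]^d,\qquad q=0,\ldots,d.$$
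Each coordinate of $2^Sx^{(q)}$ is within $2\rho_1$ of an integer for at most one $q$. Hence $\gap(x^{(q)})\ge2\rho_1$ for some $q$. Define
$$R(x)=\max_q\,G\big(Y(x^{(q)})+Z,\ a_{\rm safe}(x^{(q)})\big)-Z .$$

\emph{The windows.} Let $Q_{j,i}$ be the cube with center $x_{j,i}$ and half-side $\omega_i$, where
\begin{equation}\label{eq:vol}
(2\omega_i)^d\,D_s^2B^{2i-2}=\Omega .
\end{equation}
We take $\Omega$ so small that $\omega_i\le\rho_12^{-S}$ and $K(2\omega_i)^d\le\rho\,\epsilon_S^2/n_S$ for all $i$. Since $p+1$ is odd, $\gap(x_{j,i})\ge\frac1{p+1}$. Hence $Q_{j,i}$ lies inside an $S$-cell, and $a_{\rm safe}\ge3Z$ on it.

When $\tau$ is in phase $i$, staircases in $\tau$ with jumps at the integers give the index $i$, the number $\omega_i$, and the position of $x_{j,i}$ relative to its block. These values are rigid. With $j$ the block of $x$, compute
$$V=H(\tau)+D_s(v_i(\theta_j)-\xi_s),\qquad a_{\rm win}=-1+(3Z+1)\frac{\omega_i-\|x-x_{j,i}\|_\infty}{\rho^2\min_k\omega_k}.$$
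The second term of $V$ is obtained by selection among its $i_S$ candidates. Let $a_{\rm time}(\tau)$ equal $-1$ outside the phases and $3Z$ on their middles, and be linear in between. Finally, put
$$W=G\big(V,\ \min(a_{\rm safe}(x),a_{\rm time},a_{\rm win})\big).$$
This gate is closed unless $\tau$ is in some phase $i$ and $x$ is in some window $Q_{j,i}$.

\emph{Size and gain.} The $d+2$ selections of a memory parameter, for $x$ and for the points $x^{(q)}$, are made together in one pass over $\theta_1,\ldots,\theta_K$. Each evaluation of $\widetilde\Delta_s$ then takes $O(i_s+\ln N)$ instructions. By \eqref{eq:is}, the whole program has $O(K+\ln^2N)$ instructions. The number of values stored at a time is bounded in terms of $r$ and $d$.

All coefficients and constant terms are at most $2^{Cm}$ in absolute value. Components of the first four kinds are sums of $O(N)$ expressions of bounded depth, so their gain is at most $2^{Cm}$. A chain of tent maps has length $O(m)$ and gain at most $6^{O(m)}$. A polynomial component has gain $N^{O(1)}$. There are $O(N)$ components, chains and sums in all, and every path crosses only a bounded number of them. The gain of $\Phi$ is therefore at most $2^{Cm}$.

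\paragraph{Step 5: The gradient in the clock and memory parameters.}
Say that digit $i$ is \emph{due} if $\tau>\tau_i+\frac34$. Call the state $(u,\theta)$ \emph{admissible} if $0\le\tau\le2^m$ and, for every $j$,
$$\theta_j\in U^\circ_{j,i}\quad\text{for $i=0$ and for all due digits $i$}.$$

\begin{lemma}\label{lem:readout}
In an admissible state with the clock in stage $s$, for all $x$,
$$|R(x)-f(x)|\le2\epsilon_{s-1},\qquad\partial_{\theta_j}R=0,\qquad|\partial_\tau R|\le16\epsilon_{s-1}/n_s .$$
If $\tau\ge2i_S-1$, then $R$ is rigid. If $\tau$ is in phase $i$ and $x\in Q_{j,i}$, then
\begin{equation}\label{eq:res}
|R(x)-f(x)+D_s(y_{j,i}-\xi_s)|\le\frac{\rho D_s}{2B}.
\end{equation}
\end{lemma}

\begin{proof}
Consider $Y$ at a safe point. If the gates of its $k$-th summand are not closed, then $\tau>i_{k-1}+i_k-\frac18$, so all digits up to $i_k$ are due. By \eqref{eq:read}, these digits are read correctly and are rigid. Hence $\widetilde\Delta_k$ is rigid and within $\rho_1/S$ of $\Delta_k$. In particular, $|\widetilde\Delta_k|\le3\epsilon_{k-1}$.

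If $\tau\ge2i_k-n_k/2$, then $a_k\ge4\epsilon_{k-1}$, so the $k$-th summand equals $\widetilde\Delta_k$ and is rigid. This applies to all $k<s$, and to all $k$ if $\tau\ge2i_S-1$. The gates with $k>s$ are closed. Therefore $Y$ lies between $f_{s-1}$ and $f_s$, up to an error $\rho_1$. Also $\partial_{\theta_j}Y=0$, and $|\partial_\tau Y|$ is at most twice the slope of $a_s$. During a phase the $s$-th gates are closed as well, so $|Y-f_{s-1}|\le\rho_1$.

Now consider the maximum defining $R$. The terms at unsafe points are rigid zeros. A term at a safe point is at most $Y(x^{(q)})+Z$, with equality for at least one $q$. So $R(x)$ lies between the least and the greatest value of $Y$ at the safe points $x^{(q)}$. The derivative bounds and rigidity pass through the gates and the maximum. Since $\|x^{(q)}-x\|_\infty\le C\rho_12^{-S}$, the bound on $|R-f|$ follows from \eqref{eq:fs} and the choice of $\rho_1$.

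If $x\in Q_{j,i}$, all the points $x^{(q)}$ lie in the $S$-cell of $x_{j,i}$, within $C\rho_12^{-S}$ of this node. On that cell $f_{s-1}$ is a bounded polynomial of bounded degree, so it is $C2^S$-Lipschitz. Thus $R(x)-f(x)$ is within $C\rho_1^{\min(r,1)}$ of $(f_{s-1}-f)(x_{j,i})$. By \eqref{eq:y} and the choice of $\rho_1$, this gives \eqref{eq:res}.
\end{proof}

For any measurable choice of $\mu$-derivatives, put
$$g_u=\int(\Phi-f)\,\partial_u\Phi\,dx,\qquad g_j=\int(\Phi-f)\,\partial_{\theta_j}\Phi\,dx.$$

\begin{lemma}\label{lem:grad}
In an admissible state with the clock in stage $s$, the following hold with constants independent of $c_1$.
\begin{enumerate}
\item[(a)] $\|\Phi-f\|_\infty\le C\epsilon_s$.
\item[(b)] $0\le-g_u\le C\gamma\epsilon_s/\sqrt{n_s}$. If $\tau\le2i_S-\frac12$, then also $-g_u\ge c\gamma\epsilon_s/\sqrt{n_s}$.
\item[(c)] Outside the phases, $g_j=0$. In phase $i$, we have $g_j=\Omega\kappa(\theta_j-\theta')$ for some $\kappa\in[0,1]$ and $\theta'\in J_{j,i}$. In the middle of the phase, $\kappa\ge1-d\rho^2$.
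\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $A\epsilon_s\le H\le A\epsilon_{s-1}$. If the gate $W$ is not closed, then $\epsilon_s\le V\le(A+8)\epsilon_{s-1}$ and $0\le W\le V$. Now apply Lemma \ref{lem:readout}.

(b) Let $\tau\le2i_S-\frac12$. Both $\epsilon_s$ and $n_s$ change by bounded factors between neighboring stages. Hence $-\partial_\tau H\asymp A\epsilon_s/n_s$, with constants independent of $A$. For large $A$, Lemma \ref{lem:readout} shows that wherever $W$ is closed,
$$f-\Phi\asymp\epsilon_s,\qquad\partial_\tau\Phi\asymp\epsilon_s/n_s .$$
In particular, both quantities are positive. The remaining inputs have measure at most $\rho\,\epsilon_S^2/n_S$. At these inputs $|\partial_\tau\Phi|\le C$, because $i$, $a_{\rm safe}$ and $a_{\rm win}$ are rigid, while $H$ and $a_{\rm time}$ have bounded slopes. Their contribution is therefore smaller by a factor $O(\rho)$. Multiplying by $\partial_u\tau\asymp\gamma\sqrt{n_s}/\epsilon_s$ and integrating gives both bounds.

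If $\tau>2i_S-\frac12$, then $R$ is rigid, $W$ is closed, $f-\Phi\asymp\epsilon_S$, and $0\le-\partial_\tau H\le C\epsilon_S/n_S$. This gives the remaining case.

(c) By Lemma \ref{lem:readout}, only $W$ contributes. It does so only when $\tau$ is in a phase $i$ and $x\in Q_{j,i}$. In this case $\theta_j\in U^\circ_{j,i-1}$. For $k<\beta(i-1)$, the function $\phi^k-\frac12$ is affine on $U_{j,i-1}$, has slope at least 1 in absolute value, and has no interior zero. Hence $|\phi^k(\theta_j)-\frac12|>\mu$, and $\partial v_i$ is the true slope $\pm B^{i-1}$.

The second argument of $W$ does not involve $\theta$, so $\partial_{\theta_j}\Phi=\chi(x)D_sv_i'(\theta_j)$ with $\chi(x)\in[0,1]$. If $\chi(x)>0$, then $|W-V|\le\mu$ by \eqref{eq:gate}. Together with \eqref{eq:res}, this gives
$$\Phi(x)-f(x)=D_s(v_i(\theta_j)-y'),\qquad|y'-y_{j,i}|\le\rho/B .$$
Thus $y'=v_i(\theta'(x))$ for some $\theta'(x)\in J_{j,i}$. As $v_i$ is affine on $U_{j,i-1}$,
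$$(\Phi-f)\,\partial_{\theta_j}\Phi=\chi(x)\,D_s^2B^{2i-2}\,(\theta_j-\theta'(x)).$$
Integrating and using \eqref{eq:vol}, we obtain the formula for $g_j$, where $\kappa$ is the mean of $\chi$ over $Q_{j,i}$. In the middle of the phase, the second argument of $W$ equals $3Z$ on the concentric cube of half-side $(1-\rho^2)\omega_i$. There $\chi=1$ by \eqref{eq:gate}, so $\kappa\ge(1-\rho^2)^d\ge1-d\rho^2$.
\end{proof}

\paragraph{Step 6: Embedding into the standard architecture.}
In admissible states, the gain bound shows that all values of the program are bounded by some $Z'\le2^{Cm}$. A stored value $z$ is carried by a unit computing $\sigma(z+Z'+1)$, and the constant is subtracted in the next layer. To load a parameter, we use a \emph{source} unit with zero incoming weights and bias 1. It is joined to a carrying unit in the next layer, the \emph{receiver}, by a connection whose weight is the parameter. We call these $K+1$ weights \emph{special}. Unused units have zero weights and bias $-1$.

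Each instruction takes at most two layers, and each layer contains at most one source and at most one receiver. For small $c_0$ and large $N$, the program fits into depth $N$; any remaining layers carry the result. We obtain weights $\hat w(u,\theta)$ that implement $\Phi$. Carrying, source and unused units have arguments outside $[-\mu,\mu]$, so the network and the program have the same $\mu$-derivatives.

\begin{lemma}\label{lem:pert}
There is $1\le\Gamma\le2^{Cm}$ with the following property. Let $(u,\theta)$ be admissible, and let $\|\hat w-\hat w(u,\theta)\|_\infty\le\delta\le\mu/\Gamma$. Then $\|\eta_{\hat w}-\Phi\|_\infty\le\Gamma\delta$, and all components of $\nabla_w\eta_{\hat w}$ and $\nabla L_f(\hat w)$ are bounded by $\Gamma$. The special components of $\nabla L_f(\hat w)$ are within $\Gamma\delta$ of $g_u,g_1,\ldots,g_K$, for some choice of $\mu$-derivatives.
\end{lemma}

\begin{proof}
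Let $X_1,\ldots,X_{N+1}$ be the weight matrices of $\hat w(u,\theta)$, and let $|X_l|$ denote entrywise absolute values. A path with nonzero product contains at most one special weight, since sources have zero incoming weights. By the gain bound, every product of consecutive matrices $|X_l|$ therefore has $\ell^\infty$ operator norm at most some $\Gamma_0\le2^{Cm}$. Let $\Gamma_0\ge1$ also bound the values of all units.

The perturbation changes each matrix by at most $M\delta$ in norm. Expanding a product of consecutive $|X_l|$, we see that it changes by at most
$$\sum_{k\ge1}\binom{N+1}{k}\Gamma_0^{k+1}(M\delta)^k\le2(N+1)M\Gamma_0^2\,\delta\le\Gamma_0,$$
provided $\Gamma$ is a sufficiently large power of $N\Gamma_0$. The same estimate holds for products of the $X_l$ with fixed diagonal matrices of slopes in $[0,1]$ inserted between the factors.

Each layer introduces a new error of at most $(M\Gamma_0+1)\delta$, and the later layers amplify it by at most $2\Gamma_0$. So the output and the arguments of all units change by at most $CN\Gamma_0^2\delta\le\mu$. A unit whose argument was outside $[-\mu,\mu]$ therefore keeps its slope. In other words, the slopes of the perturbed network are a legitimate choice of slopes for a $\mu$-derivative of the unperturbed one.

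A derivative in a weight is the value entering its connection, multiplied by an entry of one of the products just considered. With the slopes fixed, both factors are at most $2\Gamma_0$ and change by at most $CN\Gamma_0^2\delta$. Multiplying by the residual, which is bounded by Lemma \ref{lem:grad}(a), and integrating proves the lemma.
\end{proof}

It remains to make the other weights slow under a common step size. Let $\Lambda>1$. Give each source the scale $\Lambda$, each receiver the scale $1/\Lambda$, and all other units, including the inputs and the output, the scale 1. Multiply each weight and bias by the scale of the unit it enters, and divide each connection weight by the scale of the unit it leaves. By positive homogeneity of $\sigma$, this change of variables preserves the function and the slopes of all units, for every weight vector. It has the form $w_k=\Lambda_k\hat w_k$, where
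$$\Lambda_k=\Lambda^{-2}\ \text{ for special weights},\qquad\Lambda^{-1}\le\Lambda_k\le\Lambda^2\ \text{ for the others}.$$
A gradient step of size $h\lambda$ in $w$ is a gradient step of size $h\lambda\Lambda_k^{-2}$ in $\hat w_k$. Put $\lambda=1/(\Omega\Lambda^4)$. The special weights then have step size $h/\Omega$, and all others have step size at most $h/(\Omega\Lambda^2)$.

Let $w^*$ be the rescaling of $\hat w(u,\theta)$ for the state with $\tau=\frac1{16}$ and all $\theta_j=\frac12$.

\paragraph{Step 7: The descent.}
Choose $\delta$, then $\Lambda$, then $\zeta$, so that
\begin{equation}\label{eq:choice}
(1+P2^m)\frac{2\Gamma\delta}{\Omega}=\mu,\qquad P2^m\frac{2\Gamma}{\Omega\Lambda^2}=\frac\delta3,\qquad\Lambda^2\zeta=\frac\delta3 .
\end{equation}
Then $\Lambda\le2^{Cm}$ and $\lambda,\zeta\in[2^{-Cm},1]$. None of these numbers depends on $f$ or on the $\xi_s$.

Take a $\zeta$-descent and express it in the coordinates $\hat w$. We prove by induction on $t\le P2^m/h$ that its special weights form an admissible state, and that its other weights stay within $2\delta/3$ of their designed values. This holds for $t=0$, when every coordinate is within $\delta/3$ of its designed value. Suppose it holds before time $t$. Then Lemma \ref{lem:pert} applies at every point whose gradient enters the earlier convex hulls. For each component of the gradient, Lemmas \ref{lem:grad} and \ref{lem:pert} confine it to a closed interval, so their conclusions extend to these hulls.

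\emph{The other weights.} Each moves by at most $2h\Gamma/(\Omega\Lambda^2)$ per step. By \eqref{eq:choice}, its total displacement is at most $\delta/3$, as required.

\emph{The clock.} The special weights change by $-hg_u/\Omega$ and $-hg_j/\Omega$, up to an error of at most $2h\Gamma\delta/\Omega\le h\mu$ per step. These errors, together with the initial one, sum to at most $\mu$. The slopes of $\tau(u)$ in neighboring stages are comparable. So Lemma \ref{lem:grad}(b) shows that, while $\tau\le2i_S-\frac12$, each increment of $\tau$ has order $h\gamma^2/\Omega=c_1h/P$. We fix $c_1$ so small that
\begin{equation}\label{eq:clock}
\frac{ch}{P}\le\text{increment of }\tau\le\frac{h}{40P}.
\end{equation}
For $\tau>2i_S-\frac12$ the upper bound still holds, and the clock can decrease only through the error term. Thus, once it has exceeded $2i_S-\frac12$, it stays above $2i_S-1$, which is beyond the last phase. The clock therefore visits the phases in order, and $0\le\tau\le2^m$ at time $t$.

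\emph{The memory.} Fix $j$. Let $\bar\theta$ start at $\frac12$ and follow the updates of $\theta_j$ without their error terms:
\begin{equation}\label{eq:relax}
\bar\theta\ \longmapsto\ (1-h\kappa)\bar\theta+h\kappa\theta'.
\end{equation}
Here $\kappa$ and $\theta'$ are supplied by Lemma \ref{lem:grad}(c) along the actual descent, and $\kappa=0$ outside the phases. Since $0\le h\kappa\le1$, errors are not amplified, so $|\theta_j-\bar\theta|\le\mu$.

We claim that $\bar\theta$ lies in $U_{j,i}$, at distance at least $4\rho B^{-i}$ from its ends, for $i=0$ and for every due digit $i$. For $i=0$ this follows from \eqref{eq:nest} and \eqref{eq:relax}, because all target intervals lie in $U_{j,1}$.

Assume the claim for $i-1$. When phase $i$ begins, $\dist(\bar\theta,J_{j,i})\le B^{1-i}$. Each step in the phase multiplies this distance by at most $1-h\kappa$. By \eqref{eq:clock}, at least $10P/h$ steps are taken from the middle of the phase before digit $i$ becomes due. There are two cases.
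\begin{enumerate}
\item If $P=h=1$, a single such step gives a factor at most $d\rho^2\le\rho/B$.
\item If $P=\ln N$, these steps together give a factor at most $(1-h/2)^{10P/h}\le N^{-5}\le\rho/B$.
\end{enumerate}
So when digit $i$ becomes due, $|\bar\theta-\theta^*_{j,i}|\le2\rho B^{-i}$, and $\bar\theta$ has the required margin in $U_{j,i}$. Afterwards $\bar\theta$ moves only towards points of $J_{j,i}$ or of $U_{j,i+1}$. These points also have the required margin, by Step 2. This proves the claim.

Since $\mu<\rho B^{-i_S}$, the claim shows that the state at time $t$ is admissible. This completes the induction.

\emph{The error.} By Lemmas \ref{lem:grad}(a) and \ref{lem:pert}, we have $\|f-\eta_{w_t}\|_\infty\le C2^{-rs}$, where $s$ is the current stage. If $s=S$, this is at most $C(Nm)^{-r/d}$. If $s<S$, then \eqref{eq:clock} and \eqref{eq:is} give
$$c\,th/P\le\tau\le C(\ell+2^{d(s-\ell)}).$$
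For $th/P\ge C\ln N$ with $C$ large, it follows that $2^{ds}\ge cNth/P$. This gives the stated error bound. The bounds on $w_t$, $\eta_{w_t}$ and $\nabla_w\eta_{w_t}$ follow from Lemma \ref{lem:pert} and $\Lambda\le2^{Cm}$. Theorem \ref{th:robust} is proved.

\section{Proof of Theorem \ref{th:main} and of the corollaries}\label{sec:main}

\paragraph{Step 1: The upper bound.}
Apply Theorem \ref{th:robust} with $P=h=1$ and $m=\min(N,b/C')$, where $C'$ is a large constant. The assumption on $b$ ensures that $m\ge\log_2N$, and the choice of $C'$ ensures that $2^{-b}\le\lambda\zeta$. Gradient descent from $w^*$, with every iterate rounded to $2^{-b}\mathbb Z$, is then a $\zeta$-descent. Its weights stay below $2^{Cm}<2^b$, so it coincides with \eqref{eq:gd} started at $[w^*]_b$. Stopping at $t=\min(T,N)$ gives the upper bound.

\paragraph{Step 2: The lower bounds in depth and precision.}
Fix a smooth function $\varphi$ with support in $(0,1)^d$ and value 1 at the center. For an integer $q\ge2$, put $n=q^d$ and
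$$f_a(x)=c_2q^{-r}\sum_{k\in\{0,\ldots,q-1\}^d}a_k\varphi(qx-k),\qquad a\in\mathbb R^n.$$
For a small constant $c_2$, we have $f_a\in F$ whenever $a\in[-1,1]^n$. Suppose that a method has error at most $c_2q^{-r}/50$ with probability at least $\frac12$, for each target in $F$.

Taking $a\in\{-1,1\}^n$, we see that networks with weights on the grid realize all $2^n$ sign patterns at the centers of the bumps. There are at most $2^{(2b+2)\nu}$ such networks, so $n\le(2b+2)\nu$. Also, the sets $\{\eta_w>0\}$ of a ReLU architecture with $\nu$ weights have VC dimension $O(\nu^2)$ \cite{gj}. So $n\le C\nu^2$, as in \cite{y17e}.

\paragraph{Step 3: The lower bound in time.}
We show that also $n<2\nu T$. The argument is a comparison with a Gaussian measure, in the spirit of \cite{heinrich}. Suppose that $n\ge2\nu T$, and fix the random choices of the method.

For fixed $w$, the gradient $\nabla L_{f_a}(w)$ is affine in $a$. The method therefore sees at most $\nu T$ adaptively chosen linear functionals of $a$. Extend it to all $a\in\mathbb R^n$ arbitrarily, if necessary. By Gram--Schmidt, and by granting extra queries, we may assume that it sees exactly $\nu T$ functionals and that they are orthonormal. Let $\hat a$ be the vector of values of the returned network at the centers of the bumps, divided by $c_2q^{-r}$. Success implies the event
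$$E=\{\|a-\hat a\|_2^2\le n/50^2\}.$$

First let $a$ be standard Gaussian. By induction on the queries, its component orthogonal to the queried directions is, given the answers, standard Gaussian in dimension $n'=n-\nu T\ge n/2$. The vector $\hat a$ is determined by the answers. Bounding the conditional density by $(2\pi)^{-n'/2}$, we get
$$\mathbb P(E)\le e^{n/2}\,\mathbb E\,e^{-50^2\|a-\hat a\|_2^2/2}\le e^{n/2}\,50^{-n'}\le(e/50)^{n/2}.$$
The uniform density on $[-1,1]^n$ is at most $(\pi e/2)^{n/2}$ times the Gaussian density. For uniform $a$, the probability of success is therefore at most $(\pi e^2/100)^{n/2}<2^{-n}<\frac12$. Averaging over the random choices of the method gives a contradiction.

Together with Step 2, this shows that $n\le C\nu\min\{\nu,T,b\}$. Taking the least $q\ge2$ that violates this inequality, we obtain the lower bound of Theorem \ref{th:main}.

\paragraph{Step 4: The corollaries.}
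For Corollary \ref{cor:flow}, take $m=N$, $P=\ln N$ and $t_*=\lambda PN$. Consider a gradient flow defined on an interval $[0,t']$, $t'\le t_*$. Divide this interval into equal parts of length $h\lambda$, so short that $w$ varies by at most $\zeta/2$ on each. The mean of $-\dot w$ over a part lies in $\mathcal G_f(\cdot,\zeta)$ taken at the left end of that part. The sampled flow is therefore a $\zeta$-descent, and Theorem \ref{th:robust} bounds its weights.

The right-hand side of the inclusion is locally bounded and upper semicontinuous, with nonempty compact convex values. Such an inclusion has local solutions, and they extend as long as they stay bounded \cite{filippov}. So the flow extends to $t_*$, where $th/P=N$. The error bound now follows from Theorem \ref{th:robust}.

For Corollary \ref{cor:sgd}, take $m=\log_2N$, $P=h=1$ and $T=\lceil C\ln N\rceil$. Then $\lambda,\zeta\ge N^{-C}$, so some $b=O(\ln N)$ satisfies $2^{-b}\le\lambda\zeta/2$. As long as the past iterates form a $\zeta$-descent, the gradient of a single sample is an unbiased estimate of $\nabla L_f$ and is bounded by $N^C$. By Hoeffding's inequality, a batch of size $N^{O(1)}$ estimates a given component within $\zeta/2$, except with probability $N^{-3}$. A union bound over the $\nu T$ components and steps shows that the run fails to be a $\zeta$-descent with probability at most $1/N$, given the event of Theorem \ref{th:robust}. That theorem then gives the error bound.

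\begin{thebibliography}{99}
\bibitem{akmss} E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190.
\bibitem{as} E. Abbe, C. Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.
\bibitem{bmm} P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{dhm} R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica} 63, 1989.
\bibitem{filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{gj} P. Goldberg, M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{heinrich} S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. \emph{Journal of Complexity} 8, 1992.
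\bibitem{knu} D. Krieg, E. Novak, M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468.
\bibitem{lsyz} J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. arXiv:2001.03040.
\bibitem{nagler} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
\bibitem{osb} W. Ou, P. Schenkel, H. B\"olcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952.
\bibitem{siegel} J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. arXiv:2211.14400.
\bibitem{vys} G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187.
\bibitem{y17e} D. Yarotsky. Error bounds for approximations with deep ReLU networks. arXiv:1610.01145.
\bibitem{y17q} D. Yarotsky. Quantified advantage of discontinuous weight selection in approximations with deep neural networks. arXiv:1705.01365.
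\bibitem{y18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. arXiv:1802.03620.
\bibitem{y24} D. Yarotsky. Learnability of high-dimensional targets by two-parameter models and gradient flow. arXiv:2402.17089.
\bibitem{yz} D. Yarotsky, A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. arXiv:1906.09477.
\end{thebibliography}

\end{document}
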